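\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Fpm}{\{-1,+1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Even--odd designs of strength five need\\ asymptotically twice Rao's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a two-level design of strength five on $n$ factors with a nonzero
odd-order $J$-characteristic has at least $(2-o(1))n^2$ runs, which is
asymptotically twice Rao's bound. Equivalently, every smaller design of
strength five, regular or not, is a foldover. Stacking two Kerdock codes shows
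that the constant $2$ is best possible. As $n\to\infty$, the same factor $2$
over Rao's bound holds at every fixed strength $t\ge5$ with $t\equiv1\pmod 4$,
and a factor $3/2$ holds at every other fixed odd strength $t\ge7$. For many
factors, these results strengthen the run-size bound that follows from
Eendebak's divisibility theorem, and they extend to higher strengths a theorem
of Butler for strength three.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} two-level designs; $J$-characteristics; even--odd
designs; foldover designs; Rao's bound; Kerdock codes.

\smallskip
\noindent\textbf{MSC 2020:} 05B15 (primary); 62K15, 94B65 (secondary).

\section{Introduction}

A two-level design on the factors $[n]=\{1,\dots,n\}$ is a multiset of $N\ge1$
\emph{runs} in $\Fpm^n$; we let $f(x)$ be the multiplicity of the run $x$. For
$s\subseteq[n]$ put $\chi_s(x)=\prod_{i\in s}x_i$. The \emph{$J$-characteristic}
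of $s$, of order $|s|$, is
\[
  j(s)=\sum_x f(x)\,\chi_s(x).
\]
The design has \emph{strength} $t\le n$ when $j(s)=0$ for $1\le|s|\le t$. It is a
\emph{foldover} when $f(x)=f(-x)$ for all $x$, which by Walsh--Hadamard
inversion means that all odd-order $J$-characteristics vanish. A non-foldover
design with $N<2^{n-1}$ also has a nonzero $J$-characteristic of positive even
order, so it is \emph{even--odd} in the terminology of~\cite{ESVG2023}.

Our starting point is a theorem of Eendebak~\cite{Eendebak2026}: if $q$ is the
least odd order with a nonzero $J$-characteristic, then the characteristics of
order $q$ are multiples of $2^{q-1}$. A non-foldover design of odd strength
$t=2e+1$ therefore has at least $2^{t+1}$ runs. This is attained at $n=t+2$, but
for many factors it is weaker than Rao's bound~\cite{Rao1947,HSS1999}
\begin{equation}\label{eq:rao}
  N\ \ge\ 2\sum_{i=0}^{e}\binom{n-1}{i}=(2+o(1))\binom ne ,
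\end{equation}
which holds for foldovers too. We ask how far above \eqref{eq:rao} a single
nonzero odd-order $J$-characteristic forces the run size to be.

Earlier answers concern strength three, where \eqref{eq:rao} reads $N\ge2n$.
Butler~\cite{Butler2007} proved that non-foldover designs of strength three have
$N\ge3n$. For regular designs the sharp bound is $N\ge16n/5$, by a theorem of
Davydov and Tombak~\cite{DT1990} (see also~\cite{ChenCheng2006}), which
Geelen~\cite{Geelen2014} extended to $N\ge2^{q-1}n/q$. All these bounds are
linear in $n$. For $t\ge5$ we know of no earlier bound for non-foldover designs
whose leading term exceeds that of~\eqref{eq:rao}.

To state the results, delete mirror pairs $\{x,-x\}$ from a design until none is
left. The remaining multiset $T$ of \emph{unpaired runs} is nonempty exactly when
the design is not a foldover. In that case let $\delta>0$ be the least fraction
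of the factors on which two unpaired runs agree.

\paragraph{Main results.}
Let $t=2e+1\ge5$ be fixed and let $n\to\infty$.

\begin{enumerate}[nosep]
  \item (Theorem~\ref{thm:main}) If $t\equiv1\pmod4$, every non-foldover design
        of strength $t$ has $N\ge(4-o(1))\binom ne$. If such designs have
        $N=(4+o(1))\binom ne$, then $\delta\to0$: two of their unpaired runs
        are mirror images on all but $o(n)$ factors.
  \item (Theorem~\ref{thm:odd}) If $t\equiv3\pmod4$, every non-foldover design of
        strength $t$ has $N\ge(3-o(1))\binom ne$.
  \item (Corollary~\ref{cor:five}) The least run size $N_5^*(n)$ of a
        non-foldover design of strength five satisfies
        $\liminf_{n\to\infty}N_5^*(n)/n^2=2$.
\end{enumerate}

\smallskip
The factor $2$ over Rao's bound is false at strength three, where the designs
with $N=16n/5$ exceed \eqref{eq:rao} only by a factor $8/5$.

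The proof of Theorem~\ref{thm:main} takes two unpaired runs that are as close as
possible to being mirror images. Their contribution to the odd moments must be
cancelled by other runs, and we show that these runs cannot all fit into a small
design. Nearly antipodal pairs were used for spherical designs of odd strength
by Boyvalenkov, Danev and Nikova~\cite{BDN1999}. Our first step,
Lemma~\ref{lem:pair}, is a variant of the bounds for arrays with repeated rows
in~\cite{CKN2023,Stinson2018}.

\section{Preliminaries}

Throughout Sections~2--5 we consider a non-foldover design of strength $2e+1$,
with $e\ge2$, and put
\[
  \mu=\frac{N}{2\binom ne}.
\]
Repeated runs count as different members of $T$. Constants implied by $O(\cdot)$
depend only on $e$.

Runs carry the normalized inner product $\ip xy=\frac1n\sum_ix_iy_i$. For runs
$x,y,z$ we write $X,Y,Z$ for their $e$-th tensor powers; these are unit vectors
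with $\ip XY=\ip xy^e$. For a vector $v$ in a Euclidean space, $vv^*$ is the
operator $u\mapsto\ip vu\,v$, and $\preceq$ is the semidefinite order. Finally,
\[
  \phi(z)=\tbinom ne^{-1/2}\bigl(\chi_s(z)\bigr)_{|s|=e}
\]
is a unit vector for the standard inner product.

\begin{lemma}[Moment identities]\label{lem:mom}
For every linear form $b$ on $\mathbb R^n$,
\begin{equation}\label{eq:mom}
  \sum_{z\in T}\phi(z)\phi(z)^*\preceq2\mu I,
  \qquad
  \sum_{z\in T}b(z)\,\phi(z)\phi(z)^*=0 .
\end{equation}
Moreover $|\ip{\phi(x)}{\phi(y)}-\ip xy^e|\le e^2/n$ for all runs $x,y$.
\end{lemma}

\begin{proof}
As the strength is at least $2e$, the sum of $\phi(z)\phi(z)^*$ over the whole
design is $2\mu I$. This gives the first relation. For $|s|=|s'|=e$, the product
$z_i\chi_s(z)\chi_{s'}(z)$ is a character of odd order at most $2e+1$. It sums to
zero over the design and over each mirror pair, hence over $T$. This gives the
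second relation.

The number $\ip xy^e$ is the mean of $\prod_{k=1}^ex_{i_k}y_{i_k}$ over
independent uniform indices $i_1,\dots,i_e$, and $\ip{\phi(x)}{\phi(y)}$ is the
same mean conditioned on the indices being distinct. They fail to be distinct
with probability at most $\binom e2/n$, and the two means differ by at most twice
that probability.
\end{proof}

\begin{lemma}[Pair bound]\label{lem:pair}
Any two different members $x,y$ of $T$ satisfy $1+|\ip xy|^e\le\mu+e^2/n$.
\end{lemma}

\begin{proof}
Since $y\ne-x$, some factor $i$ has $x_i=y_i$. By \eqref{eq:mom},
\[
  \phi(x)\phi(x)^*+\phi(y)\phi(y)^*
  \preceq\sum_{z\in T}\frac{1+x_iz_i}2\,\phi(z)\phi(z)^*\preceq\mu I .
\]
The largest eigenvalue of the left side is $1+|\ip{\phi(x)}{\phi(y)}|$. Now use
the last part of Lemma~\ref{lem:mom}.
\end{proof}

\section{Localization and a spectral inequality}

The tensor powers $Z$ have positivity properties that the vectors $\phi(z)$
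lack. We cannot exchange one for the other on all of $T$, because the errors
$e^2/n$ accumulate. We can do so on the runs where a given linear form is not
small. Put
\[
  \eta=n^{-1/(3e+2)} .
\]

\begin{lemma}[Localization]\label{lem:loc}
There is a constant $C_1\ge e^2$, depending only on $e$, such that the following
holds with $\eps=C_1\eta$. Suppose that $\mu\le3$. Let $x\in T$, let
$B\subseteq[n]$ with $|B|\ge\eta n$, and set
\[
  b(z)=\frac1{|B|}\sum_{i\in B}x_iz_i,\qquad
  w_z=\frac{1-b(z)}2,\qquad
  U=\{z\in T:|b(z)|\ge\eta\}.
\]
Then
\begin{equation}\label{eq:loc}
  \sum_{z\in U}(1-w_z)ZZ^*\ \preceq\ \sum_{z\in U}w_zZZ^*+\eps I
  \ \preceq\ (\mu+2\eps)I .
\end{equation}
\end{lemma}

\begin{proof}
By the strength condition, the mean of $b^{2e}$ over the design equals its mean
over $\Fpm^n$, which is at most $(2e-1)!!\,|B|^{-e}$. Since $N\le6n^e$, Markov's
inequality gives $|U|=O(\eta^{-3e})$.

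Let $\Gamma$ and $\Gamma_0$ be the Gram matrices of $(Z)_{z\in U}$ and
$(\phi(z))_{z\in U}$. By Lemma~\ref{lem:mom}, in operator norm,
\[
  \|\Gamma_0\|\le6,\qquad\|\Gamma-\Gamma_0\|\le|U|e^2/n=O(\eta^2).
\]
The square root is operator monotone, so
$\|\Gamma^{1/2}-\Gamma_0^{1/2}\|\le\|\Gamma-\Gamma_0\|^{1/2}=O(\eta)$. For a real
diagonal matrix $\Delta=\operatorname{diag}(\Delta_z)$, the operator
$\sum_U\Delta_zZZ^*$ has the same nonzero eigenvalues as
$\Gamma^{1/2}\Delta\Gamma^{1/2}$, and likewise for $\phi$ and $\Gamma_0$. Hence,
if all $|\Delta_z|\le1$,
\begin{equation}\label{eq:transfer}
  \Bigl\|\sum_{z\in U}\Delta_zZZ^*\Bigr\|
  \le\Bigl\|\sum_{z\in U}\Delta_z\phi(z)\phi(z)^*\Bigr\|+O(\eta).
\end{equation}
By \eqref{eq:mom} we have
$0\preceq\sum_Uw_z\phi(z)\phi(z)^*\preceq\sum_Tw_z\phi(z)\phi(z)^*\preceq\mu I$ and
\[
  \Bigl\|\sum_{z\in U}b(z)\phi(z)\phi(z)^*\Bigr\|
  =\Bigl\|\sum_{z\in T\setminus U}b(z)\phi(z)\phi(z)^*\Bigr\|\le6\eta .
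\]
So for a suitable $C_1$, \eqref{eq:transfer} gives $\|\sum_Uw_zZZ^*\|\le\mu+\eps$
and $\|\sum_Ub(z)ZZ^*\|\le\eps$. As $1-w_z=w_z+b(z)$, this proves \eqref{eq:loc}.
\end{proof}

The next lemma draws two consequences from inequalities of the shape
\eqref{eq:loc}. In it the vectors $Z$ are arbitrary.

\begin{lemma}[Spectral inequality]\label{lem:spec}
Let each element $z$ of a finite set $U$ carry a vector $Z$ in a Euclidean space
and a weight $w_z\in[0,1]$. Put $Q=\sum_Uw_zZZ^*$, and suppose that for some
$\eps\ge0$ and $\lambda>0$,
\[
  \sum_{z\in U}(1-w_z)ZZ^*\preceq Q+\eps I\preceq\lambda I .
\]
Let $w$ vanish on $U_0\subseteq U$, and let $v$ be a unit eigenvector of
$\sum_{U_0}ZZ^*$ with eigenvalue $\sigma$. Put $F_z=\ip vZ$, and let $c$ be the
distance from $Qv$ to the line $\mathbb Rv$. Then for every $\theta\ge0$,
\begin{align}
  \sum_{z\in U\setminus U_0}(2w_z-1)F_z^2&\ \ge\ \sigma-\eps,\label{eq:mass}\\
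  c^2+\theta\sum_{z\in U\setminus U_0}(1-w_z)F_z^2
  &\ \le\ \frac{(\lambda-\sigma)(\lambda+\theta)^2}{4\lambda}.\label{eq:spread}
\end{align}
\end{lemma}

\begin{proof}
Let $M=Q+\eps I$ and $E=\ip v{Mv}-\sigma$. Evaluating the first hypothesis at $v$
gives
\begin{equation}\label{eq:E}
  E=\sum_{U\setminus U_0}w_zF_z^2+\eps-\sigma
  \ \ge\ \sum_{U\setminus U_0}(1-w_z)F_z^2,
\end{equation}
which is \eqref{eq:mass}.

Let $v'$ be the component of $Mv$ orthogonal to $v$, so that
$\|v'\|^2=\ip v{Mv'}=c^2$. The operators $M-\sigma vv^*$ and $\lambda I-M$ are
positive semidefinite. Evaluate the first at $\frac{\lambda-\theta}2v-v'$ and the
second at $\frac{\lambda+\theta}2v+v'$:
\begin{align*}
  \tfrac14(\lambda-\theta)^2E-(\lambda-\theta)c^2+\ip{v'}{Mv'}&\ge0,\\
  \tfrac14(\lambda+\theta)^2(\lambda-\sigma-E)-(\lambda+\theta)c^2
  +\lambda c^2-\ip{v'}{Mv'}&\ge0 .
\end{align*}
Adding gives $\lambda(c^2+\theta E)\le\frac14(\lambda-\sigma)(\lambda+\theta)^2$.
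Together with \eqref{eq:E} this proves \eqref{eq:spread}.
\end{proof}

\section{The run-size theorem}

We shall bound $c^2$ from below by a sum over runs and compare that sum with
\eqref{eq:mass} term by term. Two elementary inequalities do the comparison.
Their proofs use that $w^2\ge2w-1$, and that a product of positive concave
functions on an interval is log-concave, hence smallest at an endpoint.

\begin{lemma}[First comparison]\label{lem:A}
Let $0<\tau\le0.8335$, $0\le\kappa\le\frac{1-\tau}{1+\tau}$, $\frac12<w\le1$ and
$w\kappa\le\frac12$. Then $\ell=1-(w+w\kappa-1)^2$ lies in $[\frac34,1]$, and
\[
  2(1-\tau^4)\,w^2\ell^2\ \ge\ 1.01\,(2w-1).
\]
\end{lemma}

\begin{proof}
The range of $\ell$ follows from $|w+w\kappa-1|\le\frac12$. Note that
$2(1-\tau^4)\ge1.0347$.

Suppose that $w+w\kappa\le1$, and let $d=1-w\in[0,\frac12)$. Then $\ell\ge1-d^2$.
Using $1-2d^2\ge(1-2d)(1+2d+2d^2)$ we get
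\[
  \frac{w^2\ell^2}{2w-1}\ge\Bigl(1+\frac{d^2}{1-2d}\Bigr)(1-2d^2)
  \ge1-d^2+2d^3+2d^4\ge\frac{125}{128},
\]
since the last polynomial has its minimum on $d\ge0$ at $d=\frac14$. Finally
$1.0347\cdot\frac{125}{128}>1.01$.

Suppose that $w+w\kappa>1$. It suffices to show $2(1-\tau^4)\ell^2\ge1.01$. For
$\tau\le\frac13$ the left side is at least
$2\cdot\frac{80}{81}\cdot\frac9{16}=\frac{10}9$. For $\tau\ge\frac13$ use
$\ell\ge1-\kappa^2\ge4\tau/(1+\tau)^2$. The functions $1-\tau^4$ and
$4\tau/(1+\tau)^2$ are concave on $[0,1]$. The product
$2(1-\tau^4)\bigl(4\tau/(1+\tau)^2\bigr)^2$ equals $\frac{10}9$ at $\tau=\frac13$
and exceeds $1.017$ at $\tau=0.8335$.
\end{proof}

For $0\le\alpha\le1$ define
\[
  k(\alpha)=\begin{cases}\frac14&\alpha\le\frac23,\\[2pt]
  (1-\alpha)^2/\alpha^2&\alpha\ge\frac23,\end{cases}
  \qquad
  K(\alpha)=(1-\alpha^2)^2+\tfrac12\alpha^2(1-\alpha^2)+\tfrac12\alpha^4k(\alpha).
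\]

\begin{lemma}[Second comparison]\label{lem:B}
Let $0<\nu\le\frac16$ and $\alpha,w\in[0,1]$. If $w>\frac12$, assume also that
$1-\alpha\ge w\nu$. Then
\[
  w^2K(\alpha)-\tfrac65\,w\,k(\alpha)+\tfrac3{10}(1-w)\ \ge\ 0.93\,\nu\,(2w-1).
\]
\end{lemma}

\begin{proof}
Put $d=1-\alpha$, $L=\frac65k(\alpha)\le\frac3{10}$ and $G=K(\alpha)-L$. We claim that
\begin{equation}\label{eq:G}
  G\ge0.93\,\min\{d,\tfrac16\}.
\end{equation}
For $\alpha\le\frac23$ we have $G=\frac7{10}-\frac32\alpha^2+\frac58\alpha^4$. This
decreases in $\alpha$, so $G\ge\frac{127}{810}>0.155=0.93/6$. For $d\le\frac13$ we
have $G=d\,g(d)$, where
\[
  g(d)=1+2d-3d^2+d^3-\frac{6d}{5(1-d)^2}
\]
is concave, with $g(0)=1$, $g(\frac16)>0.96$ and $g(\frac13)=\frac{127}{270}$. Thus
$g>0.96$ on $[0,\frac16]$. On $[\frac16,\frac13]$ the product $d\,g(d)$ is smallest
at an endpoint, so it exceeds $0.155$. This proves \eqref{eq:G}.

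Let $\gamma=0.93\,\nu\le0.155$. The left side of the asserted inequality equals
\[
  \Phi=w^2G+(1-w)\bigl(\tfrac3{10}-wL\bigr),
\]
and both terms are nonnegative. This settles the case $w\le\frac12$, so let
$w>\frac12$. If $d\ge\frac16$, then $\Phi\ge\gamma w^2\ge\gamma(2w-1)$. If
$d<\frac16$, then $G\ge0.93\,d\ge\gamma w$ and $L\le\frac6{125}$, so that
$\frac3{10}-wL\ge\gamma$. Hence $\Phi\ge\gamma(w^3+1-w)\ge\gamma(2w-1)$, because
$w^3-3w+2=(1-w)^2(w+2)$.
\end{proof}

\begin{theorem}[Twice Rao's bound]\label{thm:main}
For every even $e\ge2$ there is a constant $C$ such that every non-foldover
two-level design of strength $2e+1$ on $n$ factors satisfies
\[
  N\ \ge\ \Bigl(4+\frac\delta{250}-C\,n^{-1/(3e+2)}\Bigr)\binom ne ,
\]
where $\delta$ is the least fraction of the factors on which two unpaired runs
agree.
\end{theorem}

\begin{proof}
We must show that $\mu\ge2+\delta/500-O(\eta)$. We may assume that $\mu\le3$ and,
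by enlarging $C$, that $\eps=C_1\eta\le1/200$.

Choose $x,y\in T$ that agree on exactly $\delta n$ factors. Let $B$ be the set of
these factors, let $A=[n]\setminus B$, and put
\[
  h=\frac e2,\quad p=1-\delta,\quad\rho=1-2\delta,\quad
  \kappa=\frac\delta p=\frac{1-\rho}{1+\rho},\quad\tau=\rho^h,\quad\nu=1-\tau .
\]
Then $\ip xy=-\rho$, and all inner products in $T$ are at least $-\rho$. Since
$\sum_{z\in T}\ip xz=0$, one of them is negative. Hence $0<\tau\le\rho<1$.

If $\delta<\eta$, Lemma~\ref{lem:pair} gives $\mu\ge2-2e\eta-e^2/n$, and we are
done. So let $\delta\ge\eta$. As $\nu\ge2\delta$, it is enough to derive a
contradiction from the assumption
\begin{equation}\label{eq:assume}
  \mu+2\eps\ \le\ \lambda_0:=2+\nu/1000 .
\end{equation}

Apply Lemma~\ref{lem:loc} to $x$ and $B$. We have $b(x)=b(y)=1$, so
$U_0=\{x,y\}$ lies in $U$ and $w$ vanishes on it. Let
$a(z)=|A|^{-1}\sum_{i\in A}x_iz_i$. Then
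\[
  \ip zx=p\,a(z)+\delta\,b(z),\qquad\ip zy=-p\,a(z)+\delta\,b(z).
\]
For $z\in T$ both numbers are at least $-\rho=\delta-p$. Substituting
$b(z)=1-2w_z$ gives
\begin{equation}\label{eq:a}
  |a(z)|\le1-2w_z\kappa\qquad(z\in T).
\end{equation}

\medskip\noindent\emph{Case 1: $\tau\le0.8335$.}
We use Lemma~\ref{lem:spec} with $\lambda=\lambda_0$ and $\theta=0$. Since $e$ is
even, $\ip XY=\tau^2$, and we may take
\[
  \sigma=1+\tau^2,\qquad v=\frac{X+Y}{\sqrt{2\sigma}},\qquad
  F_z=\frac{\ip zx^e+\ip zy^e}{\sqrt{2\sigma}}\ge0 .
\]
As $\nu\le1-\tau^2$, inequality \eqref{eq:spread} gives
\begin{equation}\label{eq:up1}
  c^2\le\frac{\lambda_0(\lambda_0-\sigma)}4\le1.002\cdot\frac{1-\tau^2}2 .
\end{equation}

For a lower bound, write $Z=z^{\otimes h}\otimes z^{\otimes h}$. Let $\Pi$ be the
$h$-th tensor power of the plane spanned by $x$ and $y$, and let $z^\perp$ be the
component of $z^{\otimes h}$ orthogonal to $\Pi$. The vector $v$ lies in
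$\Pi\otimes\Pi$, and the projection of $Qv$ onto $\Pi^\perp\otimes\Pi^\perp$ is
$\sum_Uw_zF_z\,z^\perp\otimes z^\perp$. Therefore
\begin{equation}\label{eq:low1}
  c^2\ \ge\sum_{z,z'\in U}w_zw_{z'}F_zF_{z'}\ip{z^\perp}{z'^{\perp}}^2
  \ \ge\ \sum_{z\in U}w_z^2F_z^2\,\|z^\perp\|^4 .
\end{equation}

Fix $z\in U$ with $w=w_z>\frac12$. The projection of $z$ onto the plane of $x$ and
$y$ has squared length $r^2=p\,a(z)^2+\delta\,b(z)^2$. By \eqref{eq:a} and the
identities $1-\rho^2=4p\delta$ and $1/p=1+\kappa$,
\[
  1-r^2\ \ge\ 4\delta w(2-w-w\kappa)=(1-\rho^2)\,\ell,
  \qquad \ell=1-(w+w\kappa-1)^2 .
\]
Lemma~\ref{lem:A} applies, because $\tau\le\rho$ and \eqref{eq:a} forces
$w\kappa\le\frac12$. From $r^2\le(1-\ell)+\ell\rho^2$ and the convexity of the
$h$-th power we get $\|z^\perp\|^2=1-r^{2h}\ge\ell(1-\tau^2)$. Lemma~\ref{lem:A}
now gives
\[
  w^2\|z^\perp\|^4\ \ge\ 1.01\,(2w-1)\,\frac{1-\tau^2}{2\sigma}.
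\]
This inequality is trivial for $w\le\frac12$. Inserting it in \eqref{eq:low1} and
using \eqref{eq:mass}, we obtain
\[
  c^2\ \ge\ 1.01\cdot\frac{\sigma-\eps}\sigma\cdot\frac{1-\tau^2}2
  \ \ge\ 1.004\cdot\frac{1-\tau^2}2,
\]
which contradicts \eqref{eq:up1}.

\medskip\noindent\emph{Case 2: $\tau>0.8335$.}
Here $\nu<\frac16$. We discard the factors in $B$. Let $z_A$ be the restriction
of $z$ to $A$, and give functions on $A^h$ the inner product that averages over
$A^h$. Put $u=x_A^{\otimes h}$ and $\zeta_z=\pm z_A^{\otimes h}$, with the sign
chosen so that
\[
  \alpha_z:=\ip u{\zeta_z}=|a(z)|^h .
\]
Under the natural isometry, the orthogonal projection of $Z$ onto the coordinates
in $A^e$ is $p^{e/2}\,\zeta_z\otimes\zeta_z$. Since $p^2\ge\rho$, we have
$p^e\ge\tau$. Compress \eqref{eq:loc} to these coordinates, divide by $p^e$, and
use \eqref{eq:assume}. This shows that the vectors $\zeta_z\otimes\zeta_z$ satisfy
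the hypothesis of Lemma~\ref{lem:spec} with
\[
  \lambda=\lambda_0/\tau\le\tfrac{12}5
\]
and with $\eps$ replaced by $\eps p^{-e}\le0.006$. Both $x$ and $y$ give the vector
$v=u\otimes u$, so $\sigma=2$ and $F_z=\alpha_z^2$. Take $\theta=\frac3{10}$. Since
$(\lambda-2)/\lambda=(\lambda_0-2\tau)/\lambda_0\le1.0005\,\nu$, inequality
\eqref{eq:spread} gives
\begin{equation}\label{eq:up2}
  c^2+\tfrac3{10}\sum_{z\in U\setminus U_0}(1-w_z)\alpha_z^4
  \ \le\ 1.0005\,\nu\cdot\frac{2.7^2}4\ <\ 1.83\,\nu .
\end{equation}

In sums over pairs $z,z'\in U$ we abbreviate $w_z,w_{z'}$ to $w,w'$, and likewise
for $\alpha$ and $\zeta$. Let
\[
  \xi=\ip\zeta{\zeta'}-\alpha\alpha'=\ip{\zeta-\alpha u}{\zeta'-\alpha'u}.
\]
Then $\sum_{z,z'}ww'\alpha^3\alpha'^3\xi$ is a squared norm, hence nonnegative, and so
\begin{equation}\label{eq:c2}
\begin{split}
  c^2=\|Qv\|^2-\ip v{Qv}^2
  &=\sum_{z,z'}ww'\alpha^2\alpha'^2\bigl(2\alpha\alpha'\xi+\xi^2\bigr)\\
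  &\ge\sum_{z,z'}ww'\alpha^2\alpha'^2\bigl(\tfrac12\alpha\alpha'\xi+\xi^2\bigr).
\end{split}
\end{equation}
We claim that for every pair,
\begin{equation}\label{eq:kernel}
  H(z,z'):=\tfrac12\alpha\alpha'\xi+\xi^2
  +\tfrac14\alpha^2\alpha'^2\bigl(k(\alpha)+k(\alpha')\bigr)\ \ge\ 0 .
\end{equation}
If $k(\alpha)$ or $k(\alpha')$ equals $\frac14$, then
$H(z,z')\ge(\xi+\frac14\alpha\alpha')^2$. Otherwise we use that $u,\zeta,\zeta'$
take only the values $\pm1$. The pointwise product $(1-u\zeta)(1-u\zeta')$ is
nonnegative, and averaging it gives $\xi\ge-(1-\alpha)(1-\alpha')$. Thus
\[
  \tfrac12\alpha\alpha'\xi\ge-\tfrac12\alpha^2\alpha'^2\sqrt{k(\alpha)k(\alpha')},
\]
and \eqref{eq:kernel} follows from the arithmetic--geometric mean inequality.

We have $H(z,z)=K(\alpha_z)$ and $\sum_Uw_z\alpha_z^4=\ip v{Qv}\le\frac{12}5$.
Express \eqref{eq:c2} in terms of $H$ and drop the off-diagonal terms of $H$:
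\begin{align*}
  c^2&\ge\sum_{z\in U}w_z^2\alpha_z^4K(\alpha_z)
  -\tfrac12\Bigl(\sum_{z\in U}w_z\alpha_z^4\Bigr)
  \Bigl(\sum_{z\in U}w_z\alpha_z^4k(\alpha_z)\Bigr)\\
  &\ge\sum_{z\in U\setminus U_0}\alpha_z^4
  \bigl(w_z^2K(\alpha_z)-\tfrac65w_zk(\alpha_z)\bigr).
\end{align*}

Let $w=w_z>\frac12$. By \eqref{eq:a}, Bernoulli's inequality and
$(1-\kappa)^2=\rho^2/p^2\le\rho$, we have $|a(z)|\le(1-\kappa)^{2w}\le\rho^w$.
Hence $\alpha_z\le\tau^w\le1-w\nu$. So Lemma~\ref{lem:B} applies to every
$z\in U$. With \eqref{eq:mass} it shows that the left side of \eqref{eq:up2} is at
least
\[
  0.93\,\nu\sum_{z\in U\setminus U_0}(2w_z-1)\alpha_z^4
  \ \ge\ 0.93\cdot1.994\,\nu\ >\ 1.85\,\nu .
\]
This contradicts \eqref{eq:up2} and completes the proof.
\end{proof}

\section{The remaining odd strengths}

When $e$ is odd, $Z$ is no longer a tensor square, and the preceding proof does
not apply. Working with one unpaired run in place of two still yields the factor
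$3/2$ that Butler obtained for $e=1$.

\begin{theorem}[Strengths $7,11,15,\dots$]\label{thm:odd}
For every odd $e\ge3$ there is a constant $C$ such that every non-foldover
two-level design of strength $2e+1$ on $n$ factors satisfies
\[
  N\ \ge\ \bigl(3-C\,n^{-1/(3e+2)}\bigr)\binom ne .
\]
\end{theorem}

\begin{proof}
We may assume that $\eps=C_1\eta\le1/200$. Suppose for a contradiction that
$\mu+2\eps\le\frac32$. Apply Lemma~\ref{lem:loc} to any $x\in T$ with $B=[n]$, so
that $b(z)=\ip xz$. Then apply Lemma~\ref{lem:spec} with $U_0=\{x\}$, $v=X$,
$\sigma=1$, $\lambda=\frac32$ and $\theta=\frac3{20}$. Here $F_z=b(z)^e$, and the
right side of \eqref{eq:spread} is less than $0.227$. Since $2\eps\ge e^2/n$,
Lemma~\ref{lem:pair} gives $|b(z)|^e\le\frac12$ on $U\setminus U_0$.

Split each tensor factor as $\mathbb Rx\oplus x^\perp$, and project $Qv$ onto the
summands in which $x^\perp$ occurs a positive even number of times. Writing
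$b=b(z)$, $b'=b(z')$ and $\xi=\ip z{z'}-bb'$, we get
\[
  c^2\ \ge\sum_{z,z'\in U}w_zw_{z'}
  \sum_{\substack{i\ge2\\ i\text{ even}}}\binom ei(bb')^{2e-i}\xi^i .
\]
All terms are nonnegative. Keeping those with $z=z'$ gives
\[
  c^2\ge\sum_{z\in U}w_z^2F_z^2\,\psi(b(z)),\qquad
  \psi(\beta)=\frac{1+(2\beta^2-1)^e}2-\beta^{2e},
\]
where $\psi$ is even and nonnegative on $[-1,1]$. We claim that on
$U\setminus U_0$,
\begin{equation}\label{eq:C}
  w_z^2\,\psi(b(z))+\tfrac3{20}(1-w_z)\ \ge\ 0.23\,(2w_z-1).
\end{equation}
Let $\beta=2w_z-1=-b(z)$. If $\beta\le0.24$, the second term alone suffices, as
$\frac3{40}(1-\beta)\ge0.057$. If $\beta\ge1/\sqrt2$, then
$\psi(\beta)\ge\frac12-\beta^{2e}\ge\frac14$ and $w_z^2\ge\beta$. In between, $e\ge3$
gives
\[
  \psi(\beta)\ge\frac{1-(1-2\beta^2)^3}2-\beta^6=3\beta^2(1-\beta^2)^2 .
\]
Hence $w_z^2\psi(\beta)/\beta\ge\frac34\beta(1+\beta)^2(1-\beta^2)^2$. This product
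of positive concave functions exceeds $0.24$ at both $\beta=0.24$ and
$\beta=1/\sqrt2$, which proves \eqref{eq:C}.

By \eqref{eq:C} and \eqref{eq:mass}, the left side of \eqref{eq:spread} is at
least $0.23\cdot0.995>0.228$, a contradiction.
\end{proof}

\section{Sharpness}

Let $N_t(n)$ be the least run size of a two-level design of strength $t$ on $n$
factors, and let $N_t^*(n)$ be the least run size of a non-foldover one. The
standard device of stacking two designs and adding an indicator factor bounds the
second quantity by the first.

\begin{proposition}[Stacking]\label{prop:stack}
For $n\ge t+2$ we have $N_t^*(n)\le2N_t(n-1)$.
\end{proposition}

\begin{proof}
Let $D$ be a design of strength $t$ on $n-1$ factors with $N_t(n-1)$ runs. The
even-weight half-fraction shows that $N_t(n-1)\le2^{n-2}$. So $-D$ does not
contain every point of $\Fpm^{n-1}$, and reversing the signs of a suitable factor
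turns it into a design $D'\ne-D$ of the same size and strength. Let $D''$ consist
of the runs $(x,+1)$ for $x\in D$ and $(x,-1)$ for $x\in D'$. For
$s\subseteq[n-1]$,
\[
  j_{D''}(s)=j_D(s)+j_{D'}(s),\qquad j_{D''}(s\cup\{n\})=j_D(s)-j_{D'}(s).
\]
Thus $D''$ has strength $t$. It is not a foldover, because $D'\ne-D$.
\end{proof}

Consequently the constant $4$ in Theorem~\ref{thm:main} cannot be increased, for
any even $e$, without also improving the leading constant in Rao's bound. At
strength five no such improvement is possible. For every $m\ge2$ the Kerdock code
of length $4^m$ is a design of strength five with $16^m$
runs~\cite{Kerdock1972,HSS1999}.

\begin{corollary}[The threshold at strength five]\label{cor:five}
We have $N_5^*(n)\ge2n^2-O(n^{15/8})$, and $N_5^*(n)\le2(n-1)^2$ whenever
$n=4^m+1$ with $m\ge2$. Hence
\[
  \liminf_{n\to\infty}\frac{N_5^*(n)}{n^2}=2,
  \qquad\text{whereas}\qquad
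  \liminf_{n\to\infty}\frac{N_5(n)}{n^2}=1 .
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:main} with $e=2$. The upper bound follows from
Proposition~\ref{prop:stack} and the Kerdock codes. The last equality follows from
these codes and \eqref{eq:rao}.
\end{proof}

\begin{corollary}[Smallest designs]\label{cor:min}
Fix $c>1/\sqrt2$. If $m$ is sufficiently large and $c\,4^m\le n\le4^m$, then every
design of strength five on $n$ factors with the least possible number of runs is a
foldover.
\end{corollary}

\begin{proof}
Deleting factors from a Kerdock code gives $N_5(n)\le16^m\le n^2/c^2$. As
$1/c^2<2$, this is less than $N_5^*(n)$ for large $m$.
\end{proof}

We do not claim that the constant $3$ in Theorem~\ref{thm:odd} is optimal. Whether
it can be raised to $4$ for $t=7,11,15,\dots$ is left open.

\begin{thebibliography}{99}

\bibitem{BDN1999}
P.~Boyvalenkov, D.~Danev and S.~Nikova,
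Nonexistence of certain spherical designs of odd strengths and cardinalities,
\emph{Discrete Comput. Geom.} 21 (1999), 143--156.

\bibitem{Butler2007}
N.~A. Butler,
Results for two-level fractional factorial designs of resolution IV or more,
\emph{J. Statist. Plann. Inference} 137 (2007), 317--323.

\bibitem{CKN2023}
C.~Carlet, R.~Kiss and G.~P. Nagy,
Simplicity conditions for binary orthogonal arrays,
arXiv:2204.00835.

\bibitem{ChenCheng2006}
H.~H. Chen and C.-S. Cheng,
Doubling and projection: a method of constructing two-level designs of
resolution IV,
\emph{Ann. Statist.} 34 (2006), 546--558.

\bibitem{DT1990}
A.~A. Davydov and L.~M. Tombak,
Quasiperfect linear binary codes with distance 4 and complete caps in projective
geometry,
\emph{Problems Inform. Transmission} 25 (1990), 265--275.

\bibitem{Eendebak2026}
P.~T. Eendebak,
A divisibility theorem for odd $J$-characteristics of two-level designs,
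arXiv:2607.09478.

\bibitem{ESVG2023}
P.~T. Eendebak, E.~D. Schoen, A.~R. Vazquez and P.~Goos,
Systematic enumeration of two-level even-odd designs of strength 3,
\emph{Comput. Statist. Data Anal.} 180 (2023), 107678.

\bibitem{Geelen2014}
J.~Geelen,
A geometric version of the Andr\'asfai--Erd\H{o}s--S\'os theorem,
arXiv:1401.5769.

\bibitem{HSS1999}
A.~S. Hedayat, N.~J.~A. Sloane and J.~Stufken,
\emph{Orthogonal Arrays: Theory and Applications},
Springer, New York, 1999.

\bibitem{Kerdock1972}
A.~M. Kerdock,
A class of low-rate nonlinear binary codes,
\emph{Information and Control} 20 (1972), 182--187.

\bibitem{Rao1947}
C.~R. Rao,
Factorial experiments derivable from combinatorial arrangements of arrays,
\emph{Suppl. J. Roy. Statist. Soc.} 9 (1947), 128--139.

\bibitem{Stinson2018}
D.~R. Stinson,
Bounds for orthogonal arrays with repeated rows,
arXiv:1812.05145.

\end{thebibliography}

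\end{document}
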